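# Minimax 1-Wasserstein deconvolution of latent-class signals: rates set by marginals of order $k$ and $2k-1$, and the limits of an $L^1$ equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector is observed with additive errors whose coordinates are independent and ordinary smooth. If the signal also has independent coordinates, its law can be recovered in the 1-Wasserstein distance as fast as its distribution function can be recovered in $L^1$. We ask what happens when the coordinates are independent only conditionally on a hidden label with $k$ values. We determine the minimax exponents of both losses for components in anisotropic Nikol'skii classes on a cube, with no identifiability or separation condition. The distribution function rate does not depend on $k$. The Wasserstein rate is set by two competing terms, which come from the marginals of order $k$ and of order $2k-1$. Without smoothness, for errors of order $\beta>1/2$ and in every dimension $d\ge 2k-1$, it equals $n^{-1/\max\{2k\beta+1,\,(4k-2)\beta\}}$. The bounds match up to constants outside an explicit null set of parameters. We also give an adaptive estimator, a criterion for the two exponents to agree, and the sharp Hölder comparison between the two distances.

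## 1. Introduction

Consider independent observations

$$\mathbf Y_i=\mathbf X_i+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n,$$

where $\mathbf X_i$ has an unknown law $\mu$ on $[0,1]^d$. The error $\boldsymbol\varepsilon_i$ is independent of $\mathbf X_i$ and has a known law with independent, ordinary smooth coordinates.

On the line, the 1-Wasserstein distance $W_1$ is the $L^1$-distance between distribution functions. Scricciolo (2026) points out that the two losses still lead to a common deconvolution rate when $\mu$ is a product measure, because the transport cost splits over the coordinates. The general case is left open there.

We ask how much dependence this agreement can withstand. A natural scale of dependence is the number of values of a hidden label that makes the coordinates independent. This is the latent-class model

$$\mu=\sum_{i=1}^k w_i\,\mu_{i1}\otimes\cdots\otimes\mu_{id},\qquad w_i\ge0,\quad\sum_i w_i=1. \tag{1.1}$$

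The target is $\mu$ itself, so the weights and components need not be identifiable.

The answer is simplest when the components are arbitrary laws on $[0,1]$ and all errors have the same order $\beta$. If $\beta(k\wedge d)\ne1/2$, then

$$\inf_{\hat\mu}\sup_{\mu}\mathsf E\,W_1(\hat\mu,\mu)\asymp n^{-1/\max\{2,\ 2\beta(k\wedge d)+1,\ 2\beta((2k-1)\wedge d)\}}. \tag{1.2}$$

For Laplace errors and $d\ge5$, one, two and three classes give $n^{-1/5}$, $n^{-1/12}$ and $n^{-1/20}$. The distribution function rate is $n^{-1/5}$ in all three cases. We obtain the following results.

1. *The minimax Wasserstein rate.* We prove (1.2) and its extension to anisotropic noise and smoothness (Sections 4 and 5).
2. *A two-stage estimator.* Marginals of order $k$ locate the signal near a space of bounded dimension. Marginals of order $2k-1$ then locate it within that space. Each of the two errors is matched by its own lower bound (Sections 3 and 5).
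3. *Adaptation.* The smoothness need not be known. This costs nothing in one regime and at most a logarithmic factor in the other (Section 7).
4. *The extent of the $W_1$–$L^1$ link.* We characterize when the two exponents coincide. We also show that the distances are Hölder equivalent on the model (1.1), with sharp exponent $1/((2k-1)\wedge d)$ (Section 8).

Wasserstein deconvolution was studied by Caillerie et al. (2011) and, for supersmooth errors, by Dedecker and Michel (2013). Dedecker, Fischer and Michel (2015) found the univariate rate $n^{-1/(2\beta+1)}$ for $\beta>1/2$. Rousseau and Scricciolo (2024) allow smooth signals. They treat unstructured multivariate signals through one-dimensional projections, and their exponent $1/(2\beta d+1)$ tends to zero with $d$. We know of no earlier deconvolution rate for (1.1) with $k\ge2$.

Without noise, nonparametric models of the form (1.1) go back at least to Hall and Zhou (2003). Estimation of the mixture law is studied by Vandermeulen and Ledent (2021), Chhor, Klopp and Tsybakov (2024) and Tang et al. (2026). In the density estimation results of the first two papers, a fixed $k$ leaves the exponent of $n$ at its univariate value.

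The number $2k-1$ is familiar from the recovery of mixing measures (Heinrich and Kahn, 2018; Vandermeulen and Scott, 2019), and our two-point bound uses the usual moment-matching construction. Chen and Moitra (2019) prove that mixtures of $k$ binary product laws are determined, with a polynomial modulus, by moments of order at most $2k$. Lemma 3.1 is an elementary version with a linear modulus. The plan of learning a subspace first and higher moments afterwards is taken from Rabani, Schulman and Swamy (2014) and Doss et al. (2023). The latter also obtain a two-term rate, for Gaussian location mixtures. In those models second moments locate the subspace, whereas here the required order grows with $k$.

Section 2 gives the assumptions and Section 3 the estimator. Sections 4 and 5 contain the upper and lower bounds, which Section 6 interprets. Section 7 treats adaptation and Section 8 compares the two losses. All proofs are in the Supplement, which follows the references.

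### 1.1. Notation

Let $[d]=\{1,\dots,d\}$. For $S\subset[d]$, put $\alpha(S)=\sum_{j\in S}\alpha_j$, and define $\beta(S)$ likewise. For a finite signed measure $\lambda$, its marginal on $S$ is $\lambda_S$ and its total variation norm is $\|\lambda\|_1$. We identify a density with its measure. For $\mathbf l\in\mathbb N_0^d$, let $|\mathbf l|_1=\sum_j l_j$ and $|\mathbf l|_\infty=\max_j l_j$.

Throughout, $n\ge2$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $k$, the noise and the smoothness parameters, but never on $n$, $\mathbf l$ or $\mu$.

The distance $W_1$ is taken with the $\ell^1$ cost. For laws on $[0,1]^d$ with distribution functions $F_\mu$ and $F_\nu$, set

$$\mathsf D(\mu,\nu)=\|F_\mu-F_\nu\|_{L^1([0,2]^d)}=\sum_{\emptyset\ne S\subset[d]}\|F_{\mu_S}-F_{\nu_S}\|_{L^1([0,1]^S)}. \tag{1.3}$$

On a window $[0,b]^d$ with $b>1$, the term indexed by $S$ is multiplied by $(b-1)^{d-|S|}$. All such windows are therefore equivalent. A window is needed, because the integral over $\mathbb R^d$ is infinite as soon as a proper marginal differs.

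## 2. Assumptions on the noise and the signal

### 2.1. Assumptions on the noise

Let $\beta_1,\dots,\beta_d>0$.

**(E1)** The error law is $\eta=\bigotimes_j\eta_j$, and $\eta_j$ has characteristic function $\varphi_j$.

**(E2)** The function $1/\varphi_j$ is well defined and continuously differentiable, with $|(1/\varphi_j)^{(\ell)}(t)|\lesssim(1+|t|)^{\beta_j-\ell}$ for $\ell=0,1$.

**(E3)** For every $\delta>0$, the law $\eta_j$ is a countable mixture $\sum_a\pi_a\eta_{j,a}$ of laws carried by intervals of length $\delta$, whose characteristic functions satisfy
$$\sum_a\pi_a|\varphi_{j,a}(t)|^2\le C_\delta(1+|t|)^{-2\beta_j}.$$

The upper bounds use (E2), which is the growth condition of Rousseau and Scricciolo (2024). The lower bounds use (E3), a localized form of $|\varphi_j(t)|\lesssim(1+|t|)^{-\beta_j}$ suited to compactly supported signals.

A gamma law of shape $\beta$ satisfies both conditions with order $\beta$ (Section S3). Both are preserved by scaling and reflection, and by convolution, under which the orders add. In particular, they hold for the Laplace law with $\beta=2$.

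### 2.2. Regularity assumptions on the signal

**Definition 2.1.** For $\alpha>0$, put $m=\lceil\alpha\rceil-1$. The class $\mathcal N(\alpha,L)$ consists of the densities $f$ supported in $[0,1]$ whose weak derivatives on $\mathbb R$ satisfy

$$\max_{\ell\le m}\|f^{(\ell)}\|_1\le L,\qquad \|f^{(m)}(\cdot+\delta)-f^{(m)}\|_1\le L|\delta|^{\alpha-m}\quad(\delta\in\mathbb R).$$

The class $\mathcal N(0,L)$ consists of all laws on $[0,1]$. For $\boldsymbol\alpha\in[0,\infty)^d$, let $\mathcal M_k(\boldsymbol\alpha,L)$ be the set of laws (1.1) with $\mu_{ij}\in\mathcal N(\alpha_j,L)$. We write $\mathcal M_k$ when $\boldsymbol\alpha=\mathbf 0$.

### 2.3. Choice of the kernels

We reduce the observations modulo $2\pi$ and work on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The operator with multiplier $a$ multiplies the Fourier coefficients $\int e^{\mathrm itx}\lambda(\mathrm dx)$, $t\in\mathbb Z$, by $a(t)$. Fix a smooth even function $v$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For $l\ge0$, define:

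- the low-pass operator $V_l$, with multiplier $v(2^{-l}t)$;
- the band-pass operator $\Psi_l=V_l-V_{l-1}$, with $\Psi_0=V_0$;
- the Fejér operator $K_l$, with multiplier $(1-2^{-l-2}|t|)_+$.

The last one maps laws to laws. A vector subscript denotes a tensor product, as in $K_{\mathbf l}=\bigotimes_jK_{l_j}$.

## 3. Two-stage deconvolution estimator

The following lemma is used twice, with $s=k$ and with $s=2k$.

**Lemma 3.1 (Reconstruction from marginals).** *Let $J$ be a finite set and let*
$$\Delta=\sum_{i=1}^s\gamma_i\otimes\bigotimes_{j\in J}\lambda_{ij}.$$
*Here the $\lambda_{ij}$ are probability measures, and the $\gamma_i$ are either scalars or finite signed measures on an auxiliary space. Let $\Delta_T$ be the marginal that keeps the auxiliary coordinate and the coordinates in $T\subset J$. Then $\Delta$ is a sum of at most $2^{s|J|}$ terms $\pm\Delta_T\otimes\pi$, where $|T|\le s-1$ and $\pi$ is a probability measure on the remaining coordinates. In particular,*
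$$\|\Delta\|_1\le2^{s|J|}\max_{|T|\le s-1}\|\Delta_T\|_1.$$

Fix $\mathbf l\in\mathbb N_0^d$ and put $N_j=2^{l_j+2}$. We first estimate $K_{\mathbf l}\mu$.

*Rounding.* Send coordinate $j$ of each observation, independently, to the grid of the $3N_j$ multiples of $2\pi/(3N_j)$ in $\mathbb T$, using the Markov kernel

$$R_j(y,z)=\frac1{3N_j}\sum_{t\in\mathbb Z}(1-|t|/N_j)_+\,e^{\mathrm it(y-z)}.$$

Let $q^\nu$ be the law of a rounded observation when the signal has law $\nu$. Let $\bar q$ and $\bar q'$ be the empirical laws of the two halves of the rounded sample.

Let $B_j$ have multiplier $v(t/N_j)/\varphi_j(t)$. Rounding multiplies the Fourier coefficients with $|t|\le2N_j$ by $(1-|t|/N_j)_+$. Hence

$$\Big(\bigotimes_{j\in S}B_j\Big)q^\nu_S=(K_{\mathbf l}\nu)_S\qquad(S\subset[d]). \tag{3.1}$$

*First stage.* Let $\mathcal A$ consist of the sets $\{q^\nu>q^{\nu'}\}$ with $\nu,\nu'\in\mathcal M_k$. As in Yatracos (1985), choose $\tilde\mu\in\mathcal M_k$ to minimize $\max_{A\in\mathcal A}|q^{\tilde\mu}(A)-\bar q(A)|$. Fix a representation (1.1) of $\tilde\mu$ and set

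$$E_j=\operatorname{span}\{K_{l_j}\tilde\mu_{ij}:i\le k\}\subset L^1(\mathbb T).$$

By Auerbach's lemma and the Hahn–Banach theorem, there is a projection onto $E_j$ of the form

$$\Pi_jf=\sum_{i\le\dim E_j}e_{ij}\int e^*_{ij}f,\qquad\|e_{ij}\|_1=\|e^*_{ij}\|_\infty=1. \tag{3.2}$$

*Second stage.* For $1\le|S|\le2k-1$, put $\check p_S=(\bigotimes_{j\in S}\Pi_jB_j)\bar q'_S$. Set $\hat p_{\mathbf l}=K_{\mathbf l}\nu$, where $\nu\in\mathcal M_k$ minimizes $\max_S\|(K_{\mathbf l}\nu)_S-\check p_S\|_1$. Both minimizers exist because $\mathcal M_k$ is weakly compact.

The first stage estimates the *shapes* of the components. The second estimates a bounded array of coefficients, which we call the *core*. Their error levels are

$$\sigma^{\rm sh}_{\mathbf l}=\frac{2^{|\mathbf l|_\infty/2}\,b_k(\mathbf l)}{\sqrt n},\qquad\sigma^{\rm co}_{\mathbf l}=\frac{b_{2k-1}(\mathbf l)}{\sqrt n},\qquad\text{where }\ b_s(\mathbf l)=\max_{|S|\le s}\prod_{j\in S}2^{\beta_jl_j}.$$

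*Combining the resolutions.* Put $\sigma_{\mathbf l}=\sigma^{\rm sh}_{\mathbf l}+\sigma^{\rm co}_{\mathbf l}$, and let $\Lambda$ be the finite set $\{\mathbf l:\sigma_{\mathbf l}\le2^{-\langle\boldsymbol\alpha,\mathbf l\rangle}\}$. Define

$$\mathcal L_m=\{\mathbf l\in\{0,\dots,m\}^d:\ l_j=m\text{ whenever }\alpha_j=0\},\qquad u_{\mathbf l}=\sum_{m:\,\mathbf l\in\mathcal L_m}2^{-m}.$$

The estimator $\hat\mu_n$ minimizes, to within $n^{-1/2}$,

$$\sum_{\mathbf l\in\Lambda}u_{\mathbf l}\|K_{\mathbf l}\nu-\hat p_{\mathbf l}\|_1\quad\text{over }\nu\in\mathcal M_k(\boldsymbol\alpha,L). \tag{3.3}$$

The estimator $\hat\mu_n^{\mathsf D}$ is defined in the same way with $2^{-|\mathbf l|_1}$ in place of $u_{\mathbf l}$. Both are functions of rounded data that take finitely many values, so they are measurable. We make no claim of computational efficiency.

## 4. Risk upper bound for the two-stage estimator

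The main step is a bound at a single resolution.

**Proposition 4.1 (Stochastic error).** *Assume (E1) and (E2). There is a constant $C$ such that, for all $\mu\in\mathcal M_k$, $\mathbf l\in\mathbb N_0^d$ and $x\ge1$,*

$$\mathsf P\Big(\|\hat p_{\mathbf l}-K_{\mathbf l}\mu\|_1>C\big(\sigma^{\rm sh}_{\mathbf l}+\sqrt x\,\sigma^{\rm co}_{\mathbf l}\big)\Big)\le e^{-x}.$$

Thus the noise is inverted in at most $2k-1$ coordinates at once. The factor $2^{|\mathbf l|_\infty/2}$, which reflects the number of unknowns, is paid together with only $k$ of these inversions. Define

$$\rho_k^{\rm sh}=\min_{1\le|S|\le k}\frac{1+\alpha(S)}{2\alpha(S)+2\beta(S)+1},\qquad\rho_k^{\rm co}=\min_{1\le|S|\le2k-1}\frac{1+\alpha(S)}{2\alpha(S)+2\beta(S)},$$

where $S\subset[d]$, and put

$$\rho_k=\rho_k^{\rm sh}\wedge\rho_k^{\rm co},\qquad\rho_k^*=\rho_k\wedge\tfrac12,\qquad\theta_j=\frac{\alpha_j}{2\alpha_j+2\beta_j}.$$

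We call the parameters *regular* if $\rho_k\notin\{1/2,\theta_1,\dots,\theta_d\}$. When $\boldsymbol\alpha=\mathbf 0$, or when $(\alpha_j,\beta_j)$ does not depend on $j$, this only excludes $\rho_k=1/2$.

**Theorem 4.2 (Upper bounds).** *Assume (E1) and (E2). Uniformly over $\mu\in\mathcal M_k(\boldsymbol\alpha,L)$:*

1. *$\mathsf E\,W_1(\hat\mu_n,\mu)\lesssim n^{-\rho_k^*}$ for regular parameters. Otherwise the bound holds with an extra factor $(\log n)^{d+1}$.*
2. *$\mathsf E\,\mathsf D(\hat\mu_n^{\mathsf D},\mu)\lesssim n^{-\rho_1^*}$ if $\rho_1\ne1/2$. Otherwise the bound holds with an extra factor $\log n$.*

## 5. Minimax optimality of the two-stage estimator

**Theorem 5.1 (Lower bounds).** *Assume (E1) and (E3). There is $L_0=L_0(\boldsymbol\alpha)$ such that, for $L\ge L_0$,*

$$\inf_{\hat\mu}\sup_{\mu\in\mathcal M_k(\boldsymbol\alpha,L)}\mathsf E\,W_1(\hat\mu,\mu)\gtrsim n^{-\rho_k^*},\qquad\inf_{\hat\mu}\sup_{\mu\in\mathcal M_k(\boldsymbol\alpha,L)}\mathsf E\,\mathsf D(\hat\mu,\mu)\gtrsim n^{-\rho_1^*}.$$

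*The infima include randomized estimators.*

Theorems 4.2 and 5.1 determine both minimax exponents for all parameters, and they give (1.2).

Two constructions are used. With $k$ classes, one can hide an unknown oscillating function in an interaction of order $k$. One can also hide a single bit in an interaction of order $2k-1$. The first construction has more unknowns, while the second is damped by the noise in more coordinates.

## 6. Structure of the rate exponent

The ratio in $\rho_k^{\rm sh}$ is at least $1/2$ exactly when $\beta(S)\le1/2$. The ratio in $\rho_k^{\rm co}$ is at least $1/2$ exactly when $\beta(S)\le1$. A set of size at most $2k-1$ is a union of two sets of size at most $k$. Therefore

$$\rho_k^*=\tfrac12\iff\beta(S)\le\tfrac12\ \text{ for all }|S|\le k. \tag{6.1}$$

The univariate threshold $1/2$ thus applies to the sum of the $k$ largest noise orders.

In the isotropic case with $d\ge2k-1$,

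$$\rho_k=\min\Big\{\frac{1+k\alpha}{2k(\alpha+\beta)+1},\ \frac{1+(2k-1)\alpha}{2(2k-1)(\alpha+\beta)}\Big\}.$$

The core exponent is the smaller one exactly when $2(k-1)\beta>\alpha+1$.

### 6.1. Comparison with the product case

For $k=1$ we have $\rho_1=\min_j(1+\alpha_j)/(2\alpha_j+2\beta_j+1)$, the exponent of the hardest marginal. When at least two of the $\beta_j$ exceed $1/2$, this rate is faster than the harmonic-mean rate stated in Section 8 of Scricciolo (2026). The test densities in that lower bound have supports that grow with $n$, so the bound does not apply on a fixed cube. We use no result of that paper.

### 6.2. Example

For Laplace errors and $\boldsymbol\alpha=\mathbf 0$, the minimax rates are as follows.

| Loss and class | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| $\mathsf D$, any $k$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| $W_1$, $k=1$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ |
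| $W_1$, $k=2$ | $n^{-1/9}$ | $n^{-1/12}$ | $n^{-1/12}$ | $n^{-1/12}$ |
| $W_1$, $k=3$ | $n^{-1/9}$ | $n^{-1/13}$ | $n^{-1/16}$ | $n^{-1/20}$ |

## 7. Adaptive deconvolution via oracle bounds

The estimators $\hat p_{\mathbf l}$ do not use $(\boldsymbol\alpha,L)$, so we can adapt by block thresholding. Section S1 gives uniformly bounded operators $U_l$ with $\Psi_l=U_lK_l$. For $|\mathbf l|_\infty\le\log_2n$, set

$$H_{\mathbf l}=U_{\mathbf l}\hat p_{\mathbf l},\qquad\kappa_{\mathbf l}=C_\kappa\big(\sigma^{\rm sh}_{\mathbf l}+\sqrt{1+|\mathbf l|_\infty}\,\sigma^{\rm co}_{\mathbf l}\big),\qquad H^*_{\mathbf l}=\big(1-\kappa_{\mathbf l}/\|H_{\mathbf l}\|_1\big)_+H_{\mathbf l}.$$

Let $\check\mu_n$ minimize $\sum_{|\mathbf l|_\infty\le\log_2n}2^{-|\mathbf l|_\infty}\|\Psi_{\mathbf l}\nu-H^*_{\mathbf l}\|_1$ over $\nu\in\mathcal M_k$.

**Theorem 7.1 (Oracle inequality).** *Assume (E1) and (E2), and let $C_\kappa$ be large enough in terms of $d$, $k$ and the noise. For every $\mu\in\mathcal M_k$,*

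$$\mathsf E\,W_1(\check\mu_n,\mu)\lesssim n^{-1/2}+\sum_{|\mathbf l|_\infty\le\log_2n}2^{-|\mathbf l|_\infty}\min\{\|\Psi_{\mathbf l}\mu\|_1,\kappa_{\mathbf l}\}.$$

*Suppose that all $\alpha_j>0$ and the parameters are regular. The maximal risk over $\mathcal M_k(\boldsymbol\alpha,L)$ is then $O(n^{-\rho_k^*})$ if $\rho_k^{\rm co}>\rho_k^*$, and $O((n/\log n)^{-\rho_k^*})$ otherwise.*

## 8. The $W_1$–$L^1$ link beyond product densities

**Corollary 8.1 (Agreement of the exponents).** *Assume (E1)–(E3), and let $k,d\ge2$ and $L\ge L_0$. The minimax exponents of $W_1$ and $\mathsf D$ on $\mathcal M_k(\boldsymbol\alpha,L)$ coincide if and only if one of the following holds:*

1. *$\beta(S)\le1/2$ for all $|S|\le k$;*
2. *$\rho_1<1/2$, and $\theta_j\ge\rho_1$ for all but one coordinate $j$.*

In the isotropic case with $\beta>1/4$, a binary hidden label therefore separates the two rates, however smooth the components are. The distances themselves remain comparable in a weaker sense.

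**Theorem 8.2 (Sharp comparison).** *Let $s=(2k-1)\wedge d$. For all $\mu,\nu\in\mathcal M_k$,*

$$\mathsf D(\mu,\nu)\lesssim W_1(\mu,\nu)\lesssim\mathsf D(\mu,\nu)^{1/s}.$$

*The exponent $1/s$ cannot be increased.*

For unrestricted laws, comparisons with exponent $1/d$ between $W_1$ and the uniform distance of distribution functions are known; see Pagès and Panloup (2026).

We have not determined the logarithmic factors at non-regular parameters, nor whether the logarithm in Theorem 7.1 is necessary. Signals with unbounded support are also not covered.

---

# Supplement

## S1. Proof of the reconstruction lemma and kernel bounds

**Proof of Lemma 3.1.** We use induction on $|J|$. If $|J|\le s-1$, take $T=J$. Otherwise choose distinct $j_1,\dots,j_s\in J$. Let $P_i$ be the operator that integrates out coordinate $j_i$ and puts the independent factor $\lambda_{ij_i}$ in its place.

The $P_i$ act on different coordinates, so they commute. Moreover, $I-P_i$ annihilates the $i$-th summand of $\Delta$. Hence $\prod_i(I-P_i)\Delta=0$, that is,

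$$\Delta=\sum_{\emptyset\ne A\subset[s]}(-1)^{|A|+1}\,\Delta_{J\setminus\{j_i:\,i\in A\}}\otimes\bigotimes_{i\in A}\lambda_{ij_i}.$$

There are fewer than $2^s$ terms. Each marginal on the right has the same form as $\Delta$ with fewer coordinates, so the induction hypothesis applies to it. ∎

**Kernel bounds.** All operators below have the form $\lambda\mapsto\int G_y\,\lambda(\mathrm dy)$ and have norm at most $\sup_y\|G_y\|_1$. The same bound holds when they act on one coordinate of a multivariate measure. These bounds therefore multiply under tensor products. In particular, (3.2) gives $\|\Pi_j\|\le k$.

Suppose a multiplier $a$ vanishes for $|t|>N$ and satisfies $|a|\le A$ and $|a(t+1)-a(t)|\le A/N$. By Parseval's identity, its kernel $G$ satisfies

$$\|G\|_2\lesssim AN^{1/2},\qquad\|(1-e^{\mathrm ix})G\|_2\lesssim AN^{-1/2}.$$

The Cauchy–Schwarz inequality on $\{|x|\le1/N\}$ and on its complement gives $\|G\|_1\lesssim A$. We apply this twice.

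First, the multiplier of $\Psi_l$ is supported where $1+|t|\asymp2^l$. Dividing it by $\varphi_j$ gives, by (E2), an operator of norm $O(2^{\beta_jl})$. Summing over $l\le l_j+2$ yields

$$\|B_j\|\lesssim2^{\beta_jl_j}. \tag{S1.1}$$

Second, the multiplier of $K_l$ is at least $1/2$ wherever that of $V_l$ or $\Psi_l$ is nonzero. Dividing by it gives

$$\Psi_l=U_lK_l,\qquad V_l=U'_lK_l,\qquad\|U_l\|+\|U_l'\|\lesssim1. \tag{S1.2}$$

The kernel of $V_l$ is the periodization of $2^lG(2^l\cdot)$, where $G$ is an even Schwartz function with integral one and all higher moments zero. Consequently,

$$\sup_y\|\phi(y)-V_l\phi(y)\|\lesssim2^{-l}\operatorname{Lip}(\phi) \tag{S1.3}$$

for Lipschitz $\phi$ with values in a Banach space. The same holds for $V_l^{\otimes d}$ on $\mathbb T^d$.

If $f\in\mathcal N(\alpha,L)$ with $\alpha>0$, then $f(\cdot+\delta)$ differs from its Taylor polynomial of degree $\lceil\alpha\rceil-1$ by at most $L|\delta|^\alpha$ in $L^1$. The vanishing moments give $\|f-V_lf\|_1\lesssim2^{-\alpha l}$. Hence, for all $\alpha\ge0$,

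$$\|\Psi_l\lambda\|_1\lesssim2^{-\alpha l}\qquad(\lambda\in\mathcal N(\alpha,L)). \tag{S1.4}$$

## S2. Proofs for the upper bounds

**Proof of Proposition 4.1.** Write $p=K_{\mathbf l}\mu$, $\tilde p=K_{\mathbf l}\tilde\mu$ and $M=3\max_jN_j\asymp2^{|\mathbf l|_\infty}$.

*Marginals of order $k$.* At a grid point $\mathbf z$, the difference $q^\nu(\mathbf z)-q^{\nu'}(\mathbf z)$ has the form $\sum_{i\le2k}\prod_jx_{ij}(z_j)$. This is a polynomial of degree $d$ in at most $P=2kdM$ real variables.

By Warren's bound, $m\ge P$ such polynomials have at most $(8edm/P)^P$ sign patterns (Goldberg and Jerrum, 1995). If $\mathcal A$ shatters $m\ge P$ points, then $2^m\le(8edm/P)^P$, which forces $m\lesssim P$. So $\mathcal A$ has VC dimension $O(M)$.

For a class of VC dimension $V$, the expected uniform deviation of the empirical measure of $n$ points is $O(\sqrt{V/n})$ (Devroye and Lugosi, 2001, Chapters 3–4). With the bounded differences inequality, this gives

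$$Z:=\max_{A\in\mathcal A}|\bar q(A)-q^\mu(A)|\lesssim\sqrt{(M+x)/n}$$

with probability at least $1-e^{-x}/2$.

The set $A=\{q^{\tilde\mu}>q^\mu\}$ belongs to $\mathcal A$. By the choice of $\tilde\mu$,

$$\|q^{\tilde\mu}-q^\mu\|_1=2\big(q^{\tilde\mu}(A)-q^\mu(A)\big)\le4Z.$$

On the same event, (3.1) and (S1.1) give

$$\delta:=\max_{|S|\le k}\|\tilde p_S-p_S\|_1\lesssim b_k(\mathbf l)Z\lesssim\sigma^{\rm sh}_{\mathbf l}+\sqrt x\,\sigma^{\rm co}_{\mathbf l}. \tag{S2.1}$$

*The projections lose only $O(\delta)$.* Fix $j$ and put $\Delta=(I-\Pi_j)p$, with $\Pi_j$ acting on coordinate $j$. This measure has the form required by Lemma 3.1, with

$$s=k,\qquad J=[d]\setminus\{j\},\qquad\gamma_i=w_i(I-\Pi_j)K_{l_j}\mu_{ij}.$$

By the definition of $E_j$, we have $(I-\Pi_j)\tilde p=0$. Thus, for $|T|\le k-1$,

$$\|\Delta_T\|_1=\|(I-\Pi_j)(p-\tilde p)_{T\cup\{j\}}\|_1\le(k+1)\delta.$$

The lemma gives $\|(I-\Pi_j)p\|_1\lesssim\delta$. Put $\Pi_S=\bigotimes_{j\in S}\Pi_j$. Taking marginals and inserting the projections one at a time, we obtain, for $S$ of any size,

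$$\|p_S-\Pi_Sp_S\|_1\lesssim\delta. \tag{S2.2}$$

*Marginals of order $2k-1$.* Condition on the first half of the sample, and let $|S|\le2k-1$. By (3.1), the mean of $\check p_S$ is $\Pi_Sp_S$.

Expand $\check p_S$ in the functions $\bigotimes_{j\in S}e_{i_jj}$, which have norm one and number at most $k^{|S|}$. Each coefficient is the average, over the rounded observations $\mathbf z$ in the second half, of

$$\prod_{j\in S}\int e^*_{i_jj}\,B_j\delta_{z_j},$$

where $\delta_{z_j}$ is a point mass. These variables are independent and bounded by $\prod_{j\in S}\|B_j\|\lesssim b_{2k-1}(\mathbf l)$. Hoeffding's inequality and a union bound give, with probability at least $1-e^{-x}/2$,

$$\max_{|S|\le2k-1}\|\check p_S-\Pi_Sp_S\|_1\lesssim\sqrt x\,\sigma^{\rm co}_{\mathbf l}. \tag{S2.3}$$

*Reconstruction.* The difference $\hat p_{\mathbf l}-p$ is a signed combination of $2k$ product probability measures. Lemma 3.1 with $s=2k$ and the definition of $\hat p_{\mathbf l}$ give

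$$\|\hat p_{\mathbf l}-p\|_1\lesssim\max_{|S|\le2k-1}\|(\hat p_{\mathbf l}-p)_S\|_1\le2\max_{|S|\le2k-1}\|\check p_S-p_S\|_1.$$

The claim follows from (S2.1)–(S2.3). ∎

**Lemma S2.1.** *For laws $\mu,\nu$ on $[0,1]^d$ and $\Delta=\mu-\nu$,*

$$W_1(\mu,\nu)\lesssim\sum_{m\ge0}2^{-m}\|V_m^{\otimes d}\Delta\|_1,\qquad\mathsf D(\mu,\nu)\lesssim\sum_{\mathbf l}2^{-|\mathbf l|_1}\|\Psi_{\mathbf l}\Delta\|_1.$$

**Proof.** Let $\phi$ be 1-Lipschitz on the cube with $\phi(\mathbf 0)=0$, and extend it to a 1-Lipschitz function on $\mathbb T^d$. Put $\phi_0=V_0^{\otimes d}\phi$ and $\phi_m=(V_m^{\otimes d}-V_{m-1}^{\otimes d})\phi$. By (S1.3), $\phi=\sum_m\phi_m$ and $\|\phi_m\|_\infty\lesssim2^{-m}$. Since $V_{m+1}^{\otimes d}\phi_m=\phi_m$,

$$\Big|\int\phi_m\,\mathrm d\Delta\Big|\lesssim2^{-m}\|V_{m+1}^{\otimes d}\Delta\|_1.$$

Kantorovich duality gives the first bound.

For the second, define $G_y\in L^1[0,2]$ as follows: $G_y=\mathbf 1_{[y,2]}$ for $y\in[0,2]$, $G_y\equiv1+y$ for $y\in[-1,0]$, and $G_y=0$ elsewhere on $\mathbb T$. Let $\mathcal I\lambda=\int G_y\,\lambda(\mathrm dy)$, so that $F_\mu-F_\nu=\mathcal I^{\otimes d}\Delta$ on $[0,2]^d$.

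The map $y\mapsto G_y$ is Lipschitz, so $\|\mathcal I-\mathcal IV_m\|\lesssim2^{-m}$ by (S1.3). Hence $\mathcal I^{\otimes d}\Delta$ is the $L^1$-limit of $\sum_{|\mathbf l|_\infty\le m}\mathcal I^{\otimes d}\Psi_{\mathbf l}\Delta$. For $l\ge2$ we have $V_{l-2}\Psi_l=0$, and thus $\mathcal I\Psi_l=(\mathcal I-\mathcal IV_{l-2})\Psi_l$. Using this in each coordinate with $l_j\ge2$ gives $\|\mathcal I^{\otimes d}\Psi_{\mathbf l}\Delta\|_1\lesssim2^{-|\mathbf l|_1}\|\Psi_{\mathbf l}\Delta\|_1$. ∎

**Lemma S2.2.** *Let $\emptyset\ne S\subset[d]$, $\tau\in\{0,1\}$ and $x\ge2$. Put*

$$\Sigma_m=2^{-m}\sum_{\mathbf l\in\mathcal L_m}\min\Big\{2^{-\langle\boldsymbol\alpha,\mathbf l\rangle},\ x^{-1/2}\,2^{\tau m/2+\sum_{j\in S}\beta_jl_j}\Big\},\qquad\bar\rho=\min_{\emptyset\ne T\subset S}\frac{1+\alpha(T)}{2\alpha(T)+2\beta(T)+\tau}.$$

*(a) If $\bar\rho>1/2$, then $\Sigma_m\lesssim x^{-1/2}2^{-\epsilon m}$ for some $\epsilon>0$.*

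*(b) Fix $0<\rho\le\bar\rho\wedge\frac12$. Then $\sum_m\Sigma_m\lesssim x^{-\rho}(\log x)^{d+1}$. The logarithm can be dropped if $\rho\notin\{1/2,\theta_1,\dots,\theta_d\}$.*

**Proof.** For $0<r\le1/2$, define $c_j(r)=2r(\alpha_j+\beta_j)-\alpha_j$, which vanishes only at $r=\theta_j$. Put

$$\Phi(r)=\tau r-1+\sum_{j\in S}c_j(r)_+=\max_{T\subset S}\big\{r\big(2\alpha(T)+2\beta(T)+\tau\big)-1-\alpha(T)\big\}.$$

Then $\Phi(r)\le0$ if and only if $r\le\bar\rho$, and $\Phi(r)<0$ if $r<\bar\rho$. The inequality $\min\{a,b\}\le a^{1-2r}b^{2r}$ gives

$$\Sigma_m\le x^{-r}2^{m(\tau r-1)}\prod_{j\in S}\sum_{l_j}2^{c_j(r)l_j}\prod_{j\notin S}\sum_{l_j}2^{-(1-2r)\alpha_jl_j}\le(m+1)^dx^{-r}2^{m\Phi(r)}.$$

Here $l_j$ runs over $\{0,\dots,m\}$ if $\alpha_j>0$, and equals $m$ otherwise. Taking $r=1/2$ proves (a). For the first claim of (b), take $r=\rho$ when $m\le\log_2x$, and use $\Sigma_m\le(m+1)^d2^{-m}$ for larger $m$.

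If $r\notin\{1/2,\theta_1,\dots,\theta_d\}$, each inner sum is either a single term or geometric with ratio different from one. The factor $(m+1)^d$ can then be replaced by a constant. This proves the last claim when $\Phi(\rho)<0$.

If $\Phi(\rho)=0$, then $\Phi$ is affine near $\rho$ with slope $a>0$. Taking $r=\rho\pm\epsilon$ for small $\epsilon$ gives

$$\Sigma_m\lesssim x^{-\rho}\min\{(2^{am}/x)^{\epsilon},(2^{am}/x)^{-\epsilon}\}.$$

The sum over $m$ is $O(x^{-\rho})$. ∎

**Proof of Theorem 4.2.** Let $\mu,\nu\in\mathcal M_k(\boldsymbol\alpha,L)$. In the first bound of Lemma S2.1, expand $V_m=\sum_{l\le m}\Psi_l$ in the coordinates with $\alpha_j>0$. The resulting terms are indexed by $\mathbf l\in\mathcal L_m$. Each is bounded in two ways: by (S1.4), applied to every component of the two mixtures, and by (S1.2). Hence

$$W_1(\mu,\nu)\lesssim\sum_{\mathbf l}u_{\mathbf l}\min\{2^{-\langle\boldsymbol\alpha,\mathbf l\rangle},\|K_{\mathbf l}(\mu-\nu)\|_1\}.$$

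By (3.3),

$$\sum_{\mathbf l\in\Lambda}u_{\mathbf l}\|K_{\mathbf l}(\hat\mu_n-\mu)\|_1\le2\sum_{\mathbf l\in\Lambda}u_{\mathbf l}\|K_{\mathbf l}\mu-\hat p_{\mathbf l}\|_1+n^{-1/2}.$$

Proposition 4.1 gives $\mathsf E\|K_{\mathbf l}\mu-\hat p_{\mathbf l}\|_1\lesssim\sigma_{\mathbf l}$. Therefore

$$\mathsf E\,W_1(\hat\mu_n,\mu)\lesssim n^{-1/2}+\sum_{\mathbf l}u_{\mathbf l}\min\{2^{-\langle\boldsymbol\alpha,\mathbf l\rangle},\sigma_{\mathbf l}\}. \tag{S2.4}$$

Bound the maxima in $\sigma_{\mathbf l}$ by sums. The series in (S2.4) is then at most a finite sum of the series in Lemma S2.2, with $x=n$ and either $\tau=1$, $|S|\le k$, or $\tau=0$, $|S|\le2k-1$. In each of them $\bar\rho\ge\rho_k$. This proves part 1.

The second bound of Lemma S2.1 gives (S2.4) for $\mathsf D$ and $\hat\mu_n^{\mathsf D}$, with weights $2^{-|\mathbf l|_1}$. Fix $i\in[d]$ and consider the terms with $l_i=|\mathbf l|_\infty=m$. For these, $\sigma_{\mathbf l}\le2n^{-1/2}2^{m/2+\langle\boldsymbol\beta,\mathbf l\rangle}$. Their total is $O(2^{-m})$, and for $0<r\le1/2$ it is also at most a constant times

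$$n^{-r}\,2^{m(r+c_i(r)-1)}\prod_{j\ne i}\sum_{l\ge0}2^{(c_j(r)-1)l}.$$

By the definition of $\rho_1$, we have $c_j(\rho_1^*)-1\le-\rho_1^*<0$ for every $j$. So the product is bounded for $r$ near $\rho_1^*$.

Now sum over $m$ as in Lemma S2.2, with the affine function $\Phi(r)=r+c_i(r)-1$. Use $r=1/2$ if $\rho_1\ge1/2$, and $r=\rho_1\pm\epsilon$ otherwise. A factor $\log n$ arises only when $\rho_1=1/2$. ∎

## S3. Proofs for the minimax lower bounds

**Proof of Theorem 5.1.**

*Perturbations.* Fix a density $f_0\in C_c^\infty(0,1)$ with $f_0\ge1$ on $[1/8,7/8]$. Fix an integer $\ell_0\ge\max_j\beta_j$ and a nonzero $\zeta\in C_c^\infty(0,1)$, and put $\xi=\zeta^{(\ell_0)}$. For an integer $N\ge1$, let $h=1/(2N)$. For $\omega\in\{0,1\}^N$, define

$$\xi_\omega(x)=\sum_{a=0}^{N-1}\omega_a\,\xi\Big(\frac{x-1/4}h-a\Big),\qquad g_j^\omega=c\,h^{\alpha_j}\xi_\omega,\qquad g_j=g_j^{\mathbf 1},$$

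where $\mathbf 1=(1,\dots,1)$. Define $\zeta_\omega$ from $\zeta$ in the same way. All these functions are supported in $[1/4,3/4]$, and $\xi_\omega$ has integral zero. For every fixed $\ell$,

$$\|\xi_\omega^{(\ell)}\|_1\lesssim h^{-\ell},\qquad\|\xi_\omega^{(\ell)}(\cdot+\delta)-\xi_\omega^{(\ell)}\|_1\lesssim h^{-\ell}\min\{1,|\delta|/h\}.$$

Choose $L_0$ so that $f_0\in\mathcal N(\alpha_j,L_0/2)$ for all $j$. There is $c_0>0$ such that, for $c\le c_0$ and $|i|\le2k$, the function $f_0+ig_j^\omega$ lies in $\mathcal N(\alpha_j,L_0)$ and is at least $f_0/2$. We take $c=c_0$ until the last step.

Every observation density below is then at least $2^{-d}\bigotimes_j(f_0*\eta_j)$.

*A $\chi^2$ bound.* Let $g=g_j^\omega$ and use (E3) with $\delta=1/8$. If $g*\eta_{j,a}(y)\ne0$, then $y-e\in[1/8,7/8]$ for every $e$ in the support of $\eta_{j,a}$. In that case $f_0*\eta_{j,a}(y)\ge1$. The Cauchy–Schwarz inequality therefore gives

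$$(g*\eta_j)^2\le(f_0*\eta_j)\sum_a\pi_a(g*\eta_{j,a})^2.$$

Write $\mathcal F$ for the Fourier transform on $\mathbb R$. We have $|\mathcal F\xi_\omega(t)|=|ht|^{\ell_0}|\mathcal F\zeta_\omega(t)|$. Treating $|ht|\ge1$ and $|ht|<1$ separately,

$$|t|^{-2\beta_j}|\mathcal F\xi_\omega|^2\le h^{2\beta_j}\big(|\mathcal F\xi_\omega|^2+|\mathcal F\zeta_\omega|^2\big).$$

Plancherel's theorem and (E3) now yield

$$\int\frac{(g_j^\omega*\eta_j)^2}{f_0*\eta_j}\lesssim c^2h^{2\alpha_j+2\beta_j+1}\sum_a\omega_a. \tag{S3.1}$$

*Finite differences.* If $|T|=s$, then $\bigotimes_{j\in T}(f_0+ig_j)$ is a polynomial of degree $s$ in $i$. Its $s$-th difference is

$$\sum_{i=0}^s(-1)^{s-i}\binom si\bigotimes_{j\in T}(f_0+ig_j)=s!\bigotimes_{j\in T}g_j. \tag{S3.2}$$

In both constructions below, each coordinate outside $S$ carries an independent factor $f_0$, which we omit.

*The shape exponent.* Let $1\le|S|\le k$. Fix $j_0\in S$, and put $T=S\setminus\{j_0\}$ and $s=|T|$. Define

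$$\mu_\omega=2^{-s}\sum_{i=0}^s\binom si\big(f_0+(-1)^{s-i}g_{j_0}^\omega\big)\otimes\bigotimes_{j\in T}(f_0+ig_j).$$

This law has $s+1\le k$ components, so it belongs to $\mathcal M_k(\boldsymbol\alpha,L)$. By (S3.2),

$$\mu_\omega-\mu_{\omega'}=2^{-s}s!\,(g_{j_0}^\omega-g_{j_0}^{\omega'})\otimes\bigotimes_{j\in T}g_j.$$

The function $h(\xi_\omega-\xi_{\omega'})(x_{j_0})\prod_{j\in T}\xi_{\mathbf 1}(x_j)$ has Lipschitz constant $O(1)$. Integrating it against this difference gives

$$W_1(\mu_\omega,\mu_{\omega'})\gtrsim c^{|S|}h^{2+\alpha(S)}\sum_a|\omega_a-\omega'_a|. \tag{S3.3}$$

If $\omega$ and $\omega'$ differ in one entry, (S3.1) gives

$$\chi^2(\mu_\omega*\eta,\ \mu_{\omega'}*\eta)\lesssim c^{2|S|}h^{2\alpha(S)+2\beta(S)+1}. \tag{S3.4}$$

Choose $h\asymp n^{-1/(2\alpha(S)+2\beta(S)+1)}$. The $\chi^2$-divergences between neighbouring $n$-sample laws are then bounded. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ has maximal expected Hamming error at least a constant times $N$.

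Apply this to the index of the $\mu_\omega$ closest to $\hat\mu$. By (S3.3), the minimax $W_1$-risk is at least a constant times $Nh^{2+\alpha(S)}\asymp h^{1+\alpha(S)}$. Optimizing over $S$ gives $n^{-\rho_k^{\rm sh}}$.

*The core exponent.* Let $1\le s=|S|\le2k-1$, and define

$$\mu^\pm=2^{1-s}\sum_{\substack{0\le i\le s\\(-1)^{s-i}=\pm1}}\binom si\bigotimes_{j\in S}(f_0+ig_j).$$

Each is a probability measure with at most $\lceil(s+1)/2\rceil\le k$ components. By (S3.2),

$$\mu^+-\mu^-=2^{1-s}s!\bigotimes_{j\in S}g_j.$$

The test function $h\prod_{j\in S}\xi_{\mathbf 1}(x_j)$ and the bound (S3.1) give

$$W_1(\mu^+,\mu^-)\gtrsim h^{1+\alpha(S)},\qquad\chi^2(\mu^+*\eta,\ \mu^-*\eta)\lesssim h^{2\alpha(S)+2\beta(S)}. \tag{S3.5}$$

Choose $h\asymp n^{-1/(2\alpha(S)+2\beta(S))}$. Le Cam's two-point bound, optimized over $S$, gives $n^{-\rho_k^{\rm co}}$.

*The remaining bounds.* In the shape construction, take $|S|=1$, $N=1$ and $c=c_0n^{-1/2}$. Then (S3.3) and (S3.4) give the lower bound $n^{-1/2}$. This completes the proof for $W_1$.

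When $|S|=1$, the $\mu_\omega$ are product laws that differ only in coordinate $j_0$. Their $W_1$-distance is the $L^1$-distance between the distribution functions of that coordinate, which is at most $\mathsf D$ by (1.3). So (S3.3) holds for $\mathsf D$, and the same arguments give $n^{-\rho_1^*}$. ∎

**Gamma errors.** Let $f(x)\propto x^{\beta-1}e^{-x}\mathbf 1_{\{x>0\}}$. Since $1/\varphi(t)=(1-\mathrm it)^\beta$, condition (E2) holds.

For (E3), put $b=\delta/2$. Take a smooth function $\vartheta$ that is positive on $(-b,b)$, vanishes elsewhere and satisfies $\sum_{a\in\mathbb Z}\vartheta(\cdot-ab)=1$. For $a\ge0$, let $f_a=\vartheta(\cdot-ab)f$. Its mass satisfies $\pi_a\gtrsim e^{-5ab/4}$. Write

$$f_a(x)=\big[\vartheta(x-ab)e^{-3x/4}\big]\big[e^{3x/4}f(x)\big].$$

The Fourier transform of the first factor is bounded by $e^{-3ab/4}$ times a fixed rapidly decreasing function. That of the second is $O((1+|t|)^{-\beta})$. Convolving the two bounds gives

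$$|\mathcal Ff_a(t)|^2/\pi_a\lesssim e^{-ab/4}(1+|t|)^{-2\beta}.$$

This is summable in $a$, so the laws $f_a/\pi_a$ satisfy (E3).

## S4. Proof for adaptive deconvolution

**Proof of Theorem 7.1.** Expanding $V_m^{\otimes d}$ in Lemma S2.1 gives

$$W_1(\mu,\nu)\lesssim\sum_{\mathbf l}2^{-|\mathbf l|_\infty}\|\Psi_{\mathbf l}(\mu-\nu)\|_1.$$

The terms with $|\mathbf l|_\infty>\log_2n$ total $O(n^{-1/2})$. By the definition of $\check\mu_n$,

$$W_1(\check\mu_n,\mu)\lesssim n^{-1/2}+\sum_{|\mathbf l|_\infty\le\log_2n}2^{-|\mathbf l|_\infty}\|H^*_{\mathbf l}-\Psi_{\mathbf l}\mu\|_1.$$

Let $Z_{\mathbf l}=\|H_{\mathbf l}-\Psi_{\mathbf l}\mu\|_1$. Since $\|H^*_{\mathbf l}-H_{\mathbf l}\|_1\le\kappa_{\mathbf l}$ and $\|H^*_{\mathbf l}\|_1=(\|H_{\mathbf l}\|_1-\kappa_{\mathbf l})_+$,

$$\|H^*_{\mathbf l}-\Psi_{\mathbf l}\mu\|_1\le2\min\{\|\Psi_{\mathbf l}\mu\|_1,\kappa_{\mathbf l}\}+(Z_{\mathbf l}-\kappa_{\mathbf l})_+.$$

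By (S1.2), $Z_{\mathbf l}$ obeys the tail bound of Proposition 4.1 with some constant $C'$. For $C_\kappa\ge C'$, integrating the tail gives

$$\mathsf E(Z_{\mathbf l}-\kappa_{\mathbf l})_+\le C'\sigma^{\rm co}_{\mathbf l}\exp\{-(C_\kappa/C')^2(1+|\mathbf l|_\infty)\}.$$

Since $\sigma^{\rm co}_{\mathbf l}\le n^{-1/2}2^{\beta([d])|\mathbf l|_\infty}$, these terms sum to $O(n^{-1/2})$ when $C_\kappa$ is large. This proves the oracle inequality.

For the rates, use (S1.4) and split the sum as after (S2.4). The shape terms are $O(n^{-\rho_k^*})$ as before. For the core terms there are two cases.

- If $\rho_k>1/2$, the geometric decay in Lemma S2.2(a) absorbs the factor $\sqrt{1+m}$.
- If $\rho_k<1/2$, apply Lemma S2.2(b) with $x\asymp n/\log n$ and $\rho=\rho_k$. This gives $(n/\log n)^{-\rho_k}$. When $\rho_k^{\rm co}>\rho_k$, we may take $\rho$ slightly larger than $\rho_k$, and the core terms are $o(n^{-\rho_k})$. ∎

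## S5. Proofs related to the $W_1$–$L^1$ link

**Proof of Corollary 8.1.** The two exponents are $\rho_k^*$ and $\rho_1^*$, and $\rho_k\le\rho_1$. If $\rho_1\ge1/2$, the claim is (6.1).

Suppose $\rho_1<1/2$, so that condition 1 fails, and let coordinate $i$ attain $\rho_1$. In the notation of Lemma S2.2, $c_i(\rho_1)=1-\rho_1>0$, so $\theta_i<\rho_1$.

If some $j\ne i$ also has $\theta_j<\rho_1$, take $S=\{i,j\}$ and $\tau=1$. Then $\Phi(\rho_1)=c_j(\rho_1)>0$, and hence $\rho_k<\rho_1$. Otherwise $c_j(\rho_1)\le0$ for all $j\ne i$. Then $\Phi(\rho_1)\le0$ for every $S$ and $\tau$, and hence $\rho_k=\rho_1$. ∎

**Proof of Theorem 8.2.** For $\mathbf x,\mathbf y\in[0,1]^d$,

$$\int_{[0,2]^d}\big|\mathbf 1_{\{\mathbf x\le\mathbf z\}}-\mathbf 1_{\{\mathbf y\le\mathbf z\}}\big|\,\mathrm d\mathbf z\le2^{d-1}\sum_j|x_j-y_j|.$$

Integrating against an optimal coupling gives $\mathsf D\le2^{d-1}W_1$.

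For the other inequality, put $\Delta=\mu-\nu$ and apply Lemma 3.1 with $2k$ summands. Averaging over some coordinates preserves the Lipschitz constant. So it suffices to bound $\int\phi\,\mathrm d\Delta_T$ for $|T|\le s$ and $\phi$ 1-Lipschitz on $\mathbb R^T$.

Mollify $\phi$ at scale $h\le1$. The resulting function satisfies $\|\phi-\phi_h\|_\infty\lesssim h$ and $\|\partial_A\phi_h\|_\infty\lesssim h^{1-|A|}$, where $\partial_A=\prod_{j\in A}\partial_j$ and $\emptyset\ne A\subset T$. The fundamental theorem of calculus, applied in each coordinate, gives

$$\phi_h(\mathbf x)=\sum_{A\subset T}(-1)^{|A|}\int_{[0,1]^A}\mathbf 1_{\{\mathbf x_A\le\mathbf z\}}\,\partial_A\phi_h(\mathbf z,\mathbf 1_{T\setminus A})\,\mathrm d\mathbf z,\qquad\mathbf x\in[0,1]^T.$$

Integrate against $\Delta_T$. The term $A=\emptyset$ vanishes, and (1.3) gives

$$\Big|\int\phi\,\mathrm d\Delta_T\Big|\lesssim h+h^{1-s}\,\mathsf D(\mu,\nu).$$

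Take $h=\min\{1,\mathsf D^{1/s}\}$, or let $h\to0$ if $\mathsf D=0$. This proves the upper bound.

Finally, consider the pair $\mu^\pm$ of Section S3 with $\boldsymbol\alpha=\mathbf 0$ and $|S|=s$. The primitive of each $g_j$ is $O(h)$, so $\mathsf D(\mu^+,\mu^-)\lesssim h^s$. By (S3.5), $W_1(\mu^+,\mu^-)\gtrsim h$. Letting $h\to0$ shows that no exponent larger than $1/s$ is possible. ∎
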